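# A Direct Proof of Posterior Contraction for Soft Partitioned Gaussian Processes via Residual Comparison

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Contraction rates for partitioned Gaussian process models are usually derived from sieves, metric entropy bounds, and tests. In this work, we give an elementary proof of the contraction theorem of Luo, Sang, and Mallick (2023). We obtain their rate under their assumptions on the piecewise smooth truth, the random design, the priors, and the number of contiguous partitions, with standard conventions for the true boundary and the nugget prior. The proof applies the triangle inequality to two residual vectors, one of which is white noise under the truth and the other under the model. We also show that their partition counting assumption fails almost surely for the graphs they allow, so the theorem as printed is vacuous. Our proof does not exploit this. It needs only a weaker condition on the partition prior, which we verify for a Hilbert curve spanning tree.

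**KEYWORDS**
Bayesian posterior concentration; Locally stationary models; Random spanning trees; Remote contiguity

## 1. Introduction

Partitioned Gaussian processes (GPs) describe spatial fields that are smooth within subregions and change abruptly between them. In the soft partitioned GP (SPGP) of Luo, Sang, and Mallick (2023), hereafter LSM, the subregions come from cutting a random spanning tree (RST) on the observed locations. Their main result, Theorem 2, is a posterior contraction rate in integrated total variation. Any proof must answer three questions: (i) How are a growing number of local GPs controlled? (ii) How are the unknown nugget variances handled? (iii) How does a fit at the observed locations extend to the whole domain, when the prior depends on those locations?

LSM build sieves for the mean and the variance, bound their tail probabilities and entropy, and use tests. This is the approach of Ghosal, Ghosh, and van der Vaart (2000), in the form used by Ghosal and Roy (2006) and Payne et al. (2020). We know of no other proof of their theorem. Huang and Sang (2025) and Huang, Peng, and Sang (2026) studied spanning tree partitions with piecewise constant regression coefficients, without local GPs. Bhattacharya, Pati, and Yang (2019) avoided tests by tempering the likelihood, which changes the posterior. Rosa (2025) passed from empirical to integrated rates for GP and series priors.

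Our contribution is a self-contained proof with no function space sieve, entropy bound, construction of tests, or appeal to small ball theorems. It rests on the identity

$$\mu_i-\mu_i^*=\tau_i^*e_i^*-\tau_ie_i, \tag{1}$$

where $e_i$ is the $i$th residual standardized by the model mean $\mu_i$ and standard deviation $\tau_i$, and stars denote true values. Both residual vectors behave like white noise. Projecting (1) onto piecewise polynomials answers (i), and taking norms within clusters answers (ii). A local inequality for polynomials answers (iii).

Several ingredients are borrowed. The transfer of rare events from the model to the truth goes back to Barron (1988) and is the remote contiguity of Kleijn (2021). The union bound over chi-squared variables is familiar from Birgé and Massart (2001), and the polynomial inequality is a norming set argument (Wendland 2005). Our marginal likelihood bound combines the nested partition of Luo, Sang, and Mallick (2021), the Fourier truncation of van der Vaart and van Zanten (2011), the shift inequality of Kuelbs, Li, and Linde (1994), and the Jensen argument of Ghosal, Ghosh, and van der Vaart (2000). We derive each in the form needed. The supplement of LSM was not available to us, so our comparison relies on the account of the proof in their Section 2.5.

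Section 2 states the model and the results. Section 3 proves the theorem, and Section 4 discusses what remains open. Three lemmas and two propositions are proved in the supplementary materials that follow.

## 2. Soft Partitioned Gaussian Process Regressions

### 2.1. Notations

Let $\mathcal D=[0,1]^2$, and call the observed locations $\mathcal S=\{s_1,\dots,s_n\}$ *sites*. Squares are axis-parallel, $|B|$ is the area of $B$, and $\|\cdot\|$ is the Euclidean norm. Inequalities are meant for all large $n$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ are nonrandom and do not depend on $n$ or on the sampled parameters. For a fixed $\delta>0$, write

$$h=\sqrt{\log n/n},\qquad \epsilon=\epsilon_n\asymp(\log n/n)^\delta,\qquad t=n\epsilon^2 .$$

### 2.2. The Model

Let $\mathcal G$ be a connected graph on $\mathcal S$. A spanning tree $\mathcal T$ is drawn first. Under the *RST prior* it is the minimum spanning tree for iid uniform edge weights. We also allow other tree priors, which may depend on $\mathcal S$. Independently, $k\in\{1,\dots,\bar k_n\}$ is drawn with probability proportional to $(1-c_0)^k$, where $0\le c_0<1$. Deleting $k-1$ uniformly chosen edges of $\mathcal T$ gives a partition $\pi=\{\mathcal S_1,\dots,\mathcal S_k\}$.

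Each cluster receives independent parameters $\sigma_j^2,\phi_j,\tau_j^2$ from fixed priors $\Pi_\sigma,\Pi_\phi,\Pi_\tau$ on $(0,\infty)$. It also receives an independent centered Matérn process $w_j$ with spectral density

$$f_j(\lambda)=c_\nu\sigma_j^2\phi_j^2(1+\phi_j^2\|\lambda\|^2)^{-\nu-1}.$$

Given all these parameters, the responses are independent, with $y_i\sim\mathrm N\{w_j(s_i),\tau_j^2\}$ for $s_i\in\mathcal S_j$. At any other location,

$$p(y|s)=\sum_{\ell=1}^L\omega_\ell(s)\,\mathrm N\{y;\,w_{j(\ell)}(s),\tau^2_{j(\ell)}\}.$$

Here $L$ is fixed, $j(\ell)$ is the cluster of the $\ell$th nearest site, and the $\omega_\ell(s)$ are arbitrary probability weights. We write $\Pi$ for the prior and $\Pi_n$ for the posterior.

### 2.3. Theoretical Properties

We keep the labels that LSM give to their assumptions.

*Assumption T.* The data are $y_i=w^*(s_i)+\tau^*(s_i)e_i^*$, with iid standard normal $e_i^*$ independent of the sites. There is a fixed partition $\mathcal D_1^*,\dots,\mathcal D_{k^*}^*$ of $\mathcal D$. On $\mathcal D_l^*$, the function $\tau^*$ equals a constant $\tau_l^*>0$, and $w^*$ equals a function $w_l^*\in C^\beta(\mathcal D)\cap H^\beta(\mathcal D)$.

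Let $p^*(y|s)$ be the true conditional density. The boundary $\mathcal B^*$ consists of the points all of whose neighborhoods meet two true regions. LSM leave its definition to their supplement. We adopt the usual finite length convention that $O(1/u)$ discs of radius $u$ cover $\mathcal B^*$ for $u\le1$ (see, e.g., Huang and Sang 2025, Assumption 2).

*Assumption SD.* The sites are iid with a density $p_s$ bounded away from zero and infinity. The edges of $\mathcal G$ are either all pairs within distance $\gamma$ (the R-NN graph), or all Delaunay edges of length at most $\gamma$. Here $\gamma\asymp h$ exceeds the longest edge of the Euclidean minimum spanning tree.

Let $\pi_{\mathcal T}$ be the partition obtained by deleting the edges of $\mathcal T$ that join different true regions. Almost surely, for large $n$ and every $\mathcal T$, it has at most $c_1\sqrt{n\log n}$ clusters (Lemma 1). As in LSM, $c_1$ below is this constant.

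*Assumption P1.* $c_1\sqrt{n\log n}\le\bar k_n\lesssim\sqrt{n\log n}$.

*Assumption P2.* Let $\alpha=\lfloor\nu\rfloor$.

(P2-1) $\nu\ge\max(3,\beta)$.

(P2-2) For some sequences $\tilde\phi_n,\tilde\sigma_n,M_n$,

$$-t^{-1}\log\Pi_\phi(\phi<\tilde\phi_n^{-1})\to\infty,\qquad -t^{-1}\log\Pi_\sigma(\sigma^2>\tilde\sigma_n^{-2})\to\infty,$$

$$\bar k_n(M_n/\epsilon)^{2/\alpha}=o(t),\qquad M_n^2\tilde\sigma_n^2\tilde\phi_n^{-2\alpha}/t\to\infty .$$

(P2-3) $\Pi_\tau$ is supported on an interval $[a,b]\subset(0,\infty)$ that contains every $\tau_l^{*2}$.

We read (P2-3) as in van der Vaart and van Zanten (2008), which LSM cite for it: the prior has a density bounded away from zero on $[a,b]$. Without some such convention the prior could miss the true variances.

*Assumption SG.* Let $\xi_n(k)$ count the partitions of $\mathcal G$ into $k$ connected clusters. Then $\log\max_{k\le\bar k_n}\xi_n(k)=O(t)$.

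The proof needs less than SG. For a constant $K$, let $W_s$ be the square of side $Kh$ centered at $s$. Let $B_K(\pi)$ be the set of $s\in\mathcal D$ for which $W_s$ contains sites from two clusters.

*Assumption SG′.* Almost surely, at most $e^{O(t)}$ partitions have positive prior probability, and $-t^{-1}\log\Pi\{|B_K(\pi)|>\epsilon\}\to\infty$ for each fixed $K$.

*Proposition 1.* Let $\delta<1/4$. For the RST prior, Assumptions SD, P1, and SG imply SG′.

*Theorem 1 (Posterior contraction).* Let $0<\delta<\beta/(4\nu+4)$, and let Assumptions T, SD, P1, and P2 hold. Suppose that either (i) the tree has the RST prior and SG holds, or (ii) the tree has any prior for which SG′ holds. Then, for some constant $M$, almost surely under the true law,

$$\Pi_n\left(\int|p(y|s)-p^*(y|s)|\,p_s(s)\,dy\,ds\ge M\epsilon_n\ \Big|\ y_1,\dots,y_n,\mathcal S\right)\to0 .$$

Case (i) contains Theorem 2 of LSM. Their range is $\delta<\min\{\beta/(8\nu+8-4\beta),\,1/4-1/(2\alpha)\}$, which lies inside ours because $\beta\le\nu$. The next result explains why case (ii) matters. It is not used in the proof of the theorem.

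*Proposition 2.* Let $\delta<1/4$, and let SD and P1 hold.

(a) Almost surely, $\log\xi_n(2)\gtrsim n/\log n$. Hence SG fails.

(b) Suppose $\mathcal G$ is the R-NN graph and $\gamma/h$ exceeds a sufficiently large constant. Then SG′ holds for a tree prior concentrated on a path that follows the Hilbert curve.

## 3. Proof of Posterior Contraction

By Proposition 1 it suffices to treat case (ii).

### 3.1. Preliminaries

Put $R=\lceil\epsilon^{-1/\beta}\rceil$ and $J=\lceil(t/\bar k_n)^{1/2}\rceil$. Since $\bar k_n\asymp nh$, $\epsilon\asymp h^{2\delta}$, and $\delta<\beta/(4\nu+4)<1/4$,

$$\bar k_nR^{2(\nu+1-\beta)}\log n=o(t),\qquad Jh=o(\epsilon),\qquad\sum_n t^{-3}\epsilon^{-1}<\infty. \tag{2}$$

As $\nu\ge\beta$, the first relation gives $J\ge R$, and so $J^{-\beta}\le\epsilon$.

*Lemma 1 (Design).* There are constants $K_0$ and $c_1$ such that the following hold almost surely for large $n$.

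(a) Every square in $\mathcal D$ of side $u\ge K_0h$ contains $\asymp nu^2$ sites.

(b) Every $\pi_{\mathcal T}$ has at most $c_1\sqrt{n\log n}$ clusters.

(c) For each fixed $K$, any two sites within distance $Kh$ are joined by a path of $\mathcal G$ that stays within $O(h)$ of them.

Part (c) is needed only for the propositions. From now on, fix a design sequence for which Lemma 1 and SG′ hold.

Divide $\mathcal D$ into $m^2$ equal square cells. On each cell, let $I_m$ be Lagrange interpolation of degree $\alpha$ in each coordinate at equally spaced nodes.

*Lemma 2 (Interpolation).* Uniformly in $s$ and $m$, and conditionally on $(\sigma_j,\phi_j)$,

$$|(w_l^*-I_mw_l^*)(s)|\lesssim m^{-\beta},\qquad\operatorname{Var}\{(w_j-I_mw_j)(s)\}\lesssim\sigma_j^2\min\{1,(\phi_jm)^{-2\nu}\}.$$

A *block* is a nonempty set $A=\{i:s_i\in\mathcal S_j\cap\mathcal D_l^*\}$, and $n_A$ is its size. There are at most $k^*\bar k_n$ blocks. Let $V_m\subset\mathbb R^n$ consist of the vectors that, on each block, list the values of some function in the range of $I_m$. Then $\dim V_m\lesssim\bar k_nm^2$.

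*Lemma 3 (Marginal likelihood).* Let $Z$ be the marginal density of the responses divided by their true density. For some constant $C_0$, the true probability that $Z<e^{-C_0t}$ is $O(t^{-3})$.

We use two joint laws for the parameters and the responses. Under $\mathbb Q$, the parameters come from the prior and the responses from the model. Under $\mathbb P$, the responses come from the truth and the parameters from the posterior. Bayes' formula gives $d\mathbb Q=Z\,d\mathbb P$, so for every event $E$,

$$\mathbb P(E)\le O(t^{-3})+e^{C_0t}\,\mathbb Q(E). \tag{3}$$

Say that a statement holds *typically* if it fails with $\mathbb P$-probability $O(t^{-3})$. Its posterior failure probabilities then have summable expectations, so they tend to zero almost surely. Markov's inequality and (3) give the rule

$$\mathrm E\,e^{X/8}\le e^{O(t)}\ \text{ under either }\mathbb P\text{ or }\mathbb Q\quad\Longrightarrow\quad X\lesssim t\ \text{ typically}. \tag{4}$$

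### 3.2. Estimation

Let $z(s)$ be the cluster of the site nearest to $s$, and set $w(s)=w_{z(s)}(s)$ and $\tau(s)=\tau_{z(s)}$. In vector expressions, $\mu,\mu^*,\tau,\tau^*\in\mathbb R^n$ list the values of $w,w^*,\tau,\tau^*$ at the sites, with entries indexed by $i$. With $e_i=(y_i-\mu_i)/\tau_i$, identity (1) holds.

*Step 1: The error is nearly piecewise polynomial.* For $s\in\mathcal D_l^*$ with $z(s)=j$, define

$$q(s)=I_J(w_j-w_l^*)(s),\qquad r(s)=w(s)-w^*(s)-q(s),\qquad\rho(s)=(w_j-I_Jw_j)(s).$$

Let $H$ be the event that $\sigma_j^2\le\tilde\sigma_n^{-2}$ and $\phi_j\ge\tilde\phi_n^{-1}$ for all $j$. It holds typically, by (P2-2), a union bound over $j$, and (3).

Under the prior, given the partition and covariance parameters in $H$, the variable $\rho(s)$ is centered normal. By Lemma 2, $\alpha\le\nu$, and (P2-2),

$$\operatorname{Var}\rho(s)\lesssim\tilde\sigma_n^{-2}\tilde\phi_n^{2\alpha}J^{-2\alpha}\le\tilde\sigma_n^{-2}\tilde\phi_n^{2\alpha}\epsilon^2/M_n^2=o(1/n).$$

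Let $X=\sum_i\rho(s_i)^2+n\int\rho^2$. Then $X/8$ is an average of the variables $n\rho(s)^2/4$. Jensen's inequality bounds the conditional expectation of $e^{X/8}$ by $\sqrt2$. Apply (4) to $X\mathbb 1_H$. Since $|r-\rho|\lesssim J^{-\beta}\le\epsilon$, typically

$$\sum_ir(s_i)^2+n\int_{\mathcal D}r^2\lesssim t. \tag{5}$$

*Step 2: Both residual vectors look like white noise.* Let $P$ be the orthogonal projection onto $V_J$, which has dimension $O(t)$. Define

$$F_\pi(x)=\|Px\|^2+\sum_A\big(\|x_A\|-\sqrt{n_A}\big)^2 .$$

Fix $\pi$ and let $x$ be standard normal. Then $\mathrm Ee^{\|Px\|^2/4}=2^{\dim V_J/2}$. The Chernoff bound for a chi-squared variable gives $\Pr(|\|x_A\|-\sqrt{n_A}|>u)\le2e^{-u^2/2}$, so $\mathrm Ee^{(\|x_A\|-\sqrt{n_A})^2/4}\le3$. By independence across blocks and Cauchy–Schwarz, $\mathrm Ee^{F_\pi(x)/8}\le e^{O(t)}$, uniformly in $\pi$.

Under $\mathbb Q$, the vector $e$ is standard normal and independent of $\pi$, so this bound applies to $F_\pi(e)$. Under $\mathbb P$, the vector $e^*$ is standard normal, and we bound $e^{F_\pi(e^*)/8}$ by its sum over the $e^{O(t)}$ possible partitions. By (4), typically

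$$F_\pi(e)+F_\pi(e^*)\lesssim t. \tag{6}$$

*Step 3: Two triangle inequalities.* The projection $P$ acts block by block. On each block, $\tau$ and $\tau^*$ take constant values $\tau_A,\tau_A^*\le\sqrt b$. Also $(q(s_i))_i\in V_J$. Splitting $\mu-\mu^*$ along $V_J$ and its orthogonal complement, and using (1), gives

$$\|\mu-\mu^*\|\le\sqrt b\,(\|Pe\|+\|Pe^*\|)+\Big\{\sum_ir(s_i)^2\Big\}^{1/2}.$$

Identity (1) also gives $\big|\tau_A\|e_A\|-\tau_A^*\|e_A^*\|\big|\le\|(\mu-\mu^*)_A\|$, and hence

$$\sqrt{n_A}\,|\tau_A-\tau_A^*|\le\|(\mu-\mu^*)_A\|+\sqrt b\,\big|\|e_A\|-\sqrt{n_A}\big|+\sqrt b\,\big|\|e_A^*\|-\sqrt{n_A}\big| .$$

Square these inequalities and sum the last over blocks. By (5) and (6), typically

$$\|\mu-\mu^*\|^2+\|\tau-\tau^*\|^2\lesssim t. \tag{7}$$

### 3.3. Prediction

Let $\psi$ be a polynomial of degree at most $\alpha$ in each coordinate, and let $W$ be a square of side $u$. Scaling and equivalence of norms in finite dimension give $\sup_W\|\nabla\psi\|\lesssim u^{-1}\sup_W|\psi|$. Thus $|\psi|\ge\frac12\sup_W|\psi|$ on a subsquare of side $c_\alpha u$, for a constant $c_\alpha\in(0,1/2]$. Choose $K=K_0/c_\alpha$. By Lemma 1(a), whenever $W_s\subset\mathcal D$,

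$$\psi(s)^2\lesssim\frac1{nh^2}\sum_{s_i\in W_s}\psi(s_i)^2. \tag{8}$$

Such a $W_s$ also contains the $L$ sites nearest to $s$, because its central square of half the side contains $\gtrsim\log n$ sites.

Let $\mathcal D_0$ be the set of $s\notin B_K(\pi)$ for which $W_s$ lies in one cell of $I_J$ and in one true region. By SG′, (3), and (2), typically

$$|\mathcal D\setminus\mathcal D_0|\lesssim|B_K(\pi)|+Jh+h\lesssim\epsilon .$$

For $s\in\mathcal D_0$, the density $p(\cdot|s)$ is the single normal $\mathrm N\{w(s),\tau(s)^2\}$. Moreover, on $\{s\}\cup(\mathcal S\cap W_s)$, the function $q$ agrees with one polynomial and $\tau-\tau^*$ is constant. Apply (8) to both and integrate over $s$. Each site belongs to $W_s$ for a set of $s$ of area at most $K^2h^2$, so (5) and (7) give

$$\int_{\mathcal D_0}\{q^2+(\tau-\tau^*)^2\}\lesssim\frac1n\sum_i\{q(s_i)^2+(\tau_i-\tau_i^*)^2\}\lesssim\epsilon^2 .$$

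For variances in $[a,b]$, a normal density is Lipschitz in $L_1$ as a function of its mean and standard deviation. Since $p_s$ is bounded, Cauchy–Schwarz and (5) show that typically

$$\int|p-p^*|\,p_s\,dy\,ds\lesssim|\mathcal D\setminus\mathcal D_0|+\int_{\mathcal D_0}\big(|q|+|r|+|\tau-\tau^*|\big)\lesssim\epsilon .$$

This holds for almost every design sequence, which proves Theorem 1. ∎

*Remark 1.* The conclusion persists if $p$ is replaced by its posterior expectation given some of the parameters, as in the kriging mixtures of LSM. By convexity, the distance is then at most $M\epsilon+2\zeta$, where $\zeta$ is the conditional posterior probability that the bound above fails. Markov's inequality gives $\mathbb P(\zeta>\epsilon)\lesssim t^{-3}\epsilon^{-1}$, which is summable by (2).

## 4. Conclusions and Discussion

We have derived the SPGP contraction rate from a lower bound on the marginal likelihood and a comparison of two residual vectors. The argument treats means and variances together. It is conditional on the sites throughout, so the prior may depend on them.

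Proposition 2(a) shows that no graph allowed by SD satisfies SG. This agrees with the general observation that spaces of contiguous partitions grow exponentially (Huang, Peng, and Sang 2026). The statistical content of Theorem 1 therefore lies in case (ii). Its hypotheses can all be met. Take the tree of Proposition 2(b), compactly supported $\Pi_\sigma$ and $\Pi_\phi$, any $\delta$ in the range of LSM, and $M_n=\sqrt t\log n$.

We have not proved contraction for the RST prior with SG simply removed, and we leave that question open. Nor have we revisited the weak consistency theorem of LSM under its smaller set of assumptions.

## Supplementary Materials

### S1. Proofs of the Lemmas

*Proof of Lemma 1.* (a) Tile $\mathcal D$ by equal square cells of side between $K_0h/4$ and $K_0h/3$. For large $K_0$, Chernoff's bound and Borel–Cantelli show that eventually every cell count is within a factor of two of its mean. A square of side $u\ge K_0h$ contains $\asymp(u/h)^2$ cells and meets $\asymp(u/h)^2$ cells.

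(b) The deleted edges form a forest on the sites within $\gamma$ of $\mathcal B^*$. These sites lie in $O(1/h)$ discs of radius $O(h)$. By (a), there are $O(h^{-1}\log n)=O(\sqrt{n\log n})$ of them.

(c) Tile $\mathcal D$ by cells of nonrandom side $u\asymp h$ with $u\le\gamma/3$. Any $m$ given cells are all empty with probability at most $n^{-cm}$, for some $c>0$. Fix $m\ge3/c$. Around each cell take the first $m$ concentric square rings of cells beyond distance $Kh$, intersected with $\mathcal D$. There are $O(n)$ cells, and $O(1)$ ways to choose one cell from each ring. By Borel–Cantelli, eventually every cell has a ring with no empty cell.

Consider first the R-NN graph, which is connected by SD. The sites in such a ring are connected within it, since $\sqrt5u<\gamma$. From any site inside the ring, follow a path toward a distant site until an edge first meets the ring. One endpoint of this edge is within $\gamma/2+\sqrt2u<\gamma$ of a site in the ring. Thus any two sites inside the ring are joined through it, by a path of diameter $O(h)$.

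For the Delaunay graph, replace each edge of this path by the sequence of sites whose Voronoi cells it traverses. Consecutive sites are both nearest to one point of the edge, so they are within $\gamma/2$ of that point and within $\gamma$ of each other. They are Delaunay neighbors, because almost surely no four sites are cocircular. ∎

*Proof of Lemma 2.* On each cell, $I_m$ is bounded in the supremum norm, uniformly in $m$, and reproduces polynomials of degree $\alpha$. Subtracting a Taylor polynomial gives the first bound, since $\beta<\alpha+1$. For the same reason, the interpolation error of $s\mapsto e^{\mathrm i\lambda\cdot s}$ is $\lesssim\min(1,\|\lambda\|/m)^{\alpha+1}$. The variance is therefore at most a constant times

$$\int_{\mathbb R^2}\min(1,\|\lambda\|/m)^{2\alpha+2}f_j(\lambda)\,d\lambda .$$

This is at most $\int f_j=\sigma_j^2$. It is also $\lesssim\sigma_j^2(\phi_jm)^{-2\nu}$, because $f_j(\lambda)\lesssim\sigma_j^2\phi_j^{-2\nu}\|\lambda\|^{-2\nu-2}$ and $0<\nu<\alpha+1$. ∎

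*Proof of Lemma 3.* We first show that, for a large constant $C$, the event

$$E=\{\|\mu-\mu^*\|^2\le Ct,\ \max_i|\tau_i-\tau_i^*|\le\epsilon\}$$

has prior probability at least $e^{-O(t)}$.

Fix a compact subset of $(0,\infty)^2$ with positive prior mass for $(\sigma,\phi)$. Given any $\mathcal T$, require that $\pi=\pi_{\mathcal T}$, that every $(\sigma_j,\phi_j)$ lie in this set, and that each cluster's nugget standard deviation be within $\epsilon$ of its true value. By P1, (P2-3), and (2), this has probability at least $e^{-O(\bar k_n\log n)}\ge e^{-t}$. Condition on such a partition and parameters. Then $\mu\sim\mathrm N(0,\Sigma)$, with $\Sigma$ block diagonal and $\operatorname{tr}\Sigma\lesssim n$.

Apply Hadamard's inequality in an orthonormal basis that extends a basis of $V_R$. With Lemma 2 and (2), it gives

$$\log\det(I+\Sigma)\le\dim V_R\,\log(1+\operatorname{tr}\Sigma)+\mathrm E\operatorname{dist}(\mu,V_R)^2\lesssim\bar k_nR^2\log n+nR^{-2\nu}\lesssim t .$$

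Hence $\mathrm Ee^{-\|\mu\|^2/2}=\det(I+\Sigma)^{-1/2}\ge e^{-C_1t}$ for some $C_1>0$, and so

$$\Pr(\|\mu\|^2\le4C_1t)\ge e^{-C_1t}-e^{-2C_1t}. \tag{9}$$

Next we move the center of this ball. Extend $w_l^*$ to $C^\beta(\mathbb R^2)\cap H^\beta(\mathbb R^2)$ by higher order reflection and a cutoff. Define $g_l$ by $\hat g_l(\lambda)=\chi(\lambda/R)\hat w_l^*(\lambda)$, where $\chi$ is smooth, even, compactly supported, and equal to one near the origin. The corresponding convolution kernel has integral one and vanishing higher moments. Taylor's theorem and the Sobolev bound give

$$\sup|g_l-w_l^*|\lesssim R^{-\beta}\le\epsilon,\qquad\int|\hat g_l|^2/f_j\lesssim R^{2(\nu+1-\beta)} .$$

Let $g\in\mathbb R^n$ have entries $g_l(s_i)$ for $s_i\in\mathcal D_l^*$, so that $\|g-\mu^*\|^2\lesssim t$. For $x$ supported on a cluster $\mathcal S_j\subset\mathcal D_l^*$, Fourier inversion and Cauchy–Schwarz give $(x^{\mathsf T}g)^2\lesssim(x^{\mathsf T}\Sigma x)\int|\hat g_l|^2/f_j$. Optimizing over $x$ and summing over clusters yields

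$$g^{\mathsf T}\Sigma^{-1}g\lesssim\bar k_nR^{2(\nu+1-\beta)}\le t .$$

Shifting a symmetric set by $g$ multiplies its $\mathrm N(0,\Sigma)$ measure by at least $\exp(-g^{\mathsf T}\Sigma^{-1}g/2)$. To see this, average the density ratio at $x$ and $-x$ and use $\cosh\ge1$. Applying this to (9) proves $\Pi(E)\ge e^{-O(t)}$.

Now put $d_i=(\mu_i-\mu_i^*)/\tau_i$ and $v_i=\tau_i^*/\tau_i$. The log likelihood ratio is

$$\sum_i\Big\{\log v_i+\frac{1-v_i^2-d_i^2}2\Big\}+\sum_i\Big\{v_id_i\,e_i^*+\frac{1-v_i^2}2\,(e_i^{*2}-1)\Big\}.$$

On $E$, the first sum is at least $-O(t)$, and the squared coefficients in the second sum total $O(t)$. Averaging over $\Pi(\cdot|E)$ preserves both bounds. By Jensen's inequality,

$$\log Z\ge\log\Pi(E)-O(t)+\Delta,$$

where $\Delta$ is the averaged second sum. Its terms are independent and centered, so expanding the sixth power gives $\mathrm E\Delta^6\lesssim t^3$. Thus $\Pr(\Delta<-t)\lesssim t^{-3}$. ∎

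### S2. Proofs of the Propositions

*Proof of Proposition 1.* At most $\bar k_n\max_{k\le\bar k_n}\xi_n(k)=e^{O(t)}$ partitions are possible. Fix one with $|B_K(\pi)|>\epsilon$, and call an edge *cut* if it joins two of its clusters. We show that this partition is unlikely because it has many cut edges. Procaccia and Tucker-Foltz (2022) prove a result in the same spirit for the spanning tree distribution on planar graphs.

Let $U$ be a maximal set of endpoints of cut edges with mutual distances greater than $\gamma$. By Lemma 1(c), discs of radius $O(h)$ around $U$ cover $B_K(\pi)$. So $U$ has $\gtrsim\epsilon/h^2$ elements.

The lightest edge at any vertex belongs to $\mathcal T$. Degrees are $O(\log n)$ by Lemma 1(a), so at each vertex of $U$ this edge is cut with probability $\gtrsim1/\log n$. These events are independent, since no two vertices of $U$ share an edge. Let $N$ be the number that occur. If $\mathcal T$ induces $\pi$, then $N<\bar k_n$. Therefore, for some $c>0$,

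$$\Pi(\pi)\le e^{\bar k_n}\mathrm Ee^{-N}\le\exp(\bar k_n-c\,n\epsilon/\log^2n).$$

Sum over the $e^{O(t)}$ partitions, and use $\bar k_n=o(t)$ and $t=o(n\epsilon/\log^2n)$. ∎

*Proof of Proposition 2.* (a) Place in $\mathcal D$ a square lattice of spacing $\Lambda h$, and represent each node by its nearest site. Repeated use of Lemma 1(a) and (c) along a lattice edge joins its two representatives by a path within $Ch$ of that edge, where $C$ does not depend on $\Lambda$. Fix $\Lambda>2C$. Then vertex-disjoint lattice edges give disjoint paths.

Form two interlocking combs in the lattice. One is the left column with rows $0,4,8,\dots$, and the other is the right column with rows $2,6,10,\dots$. Each row stops one node short of the opposite column. The odd rows contain $\gtrsim h^{-2}$ interior nodes, and each can be attached to either comb by a vertical edge.

Every choice of attachments gives two disjoint connected subgraphs of $\mathcal G$. As $\mathcal G$ is connected, they can be grown one vertex at a time into a partition with two connected clusters. Different choices give different partitions. Hence $\log\xi_n(2)\gtrsim h^{-2}=n/\log n$, whereas $t=o(n/\log n)$.

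(b) Tile $\mathcal D$ by dyadic cells of side $u\in[K_0h,2K_0h)$, all nonempty by Lemma 1(a). In the Hilbert order, consecutive cells share a side, and the cells of any dyadic square are consecutive. Listing the sites cell by cell gives a spanning path of $\mathcal G$ when $\gamma\ge5K_0h$. The prior on this path charges at most $n^{\bar k_n}=e^{o(t)}$ partitions.

Given one of them, subdivide $\mathcal D$ dyadically down to side $u$, splitting a square whenever it contains sites from two clusters. Each split square contains a deleted edge, so at most $\min(4^i,\bar k_n)$ squares of side $2^{-i}$ are split. The dividing segments each have length at least $u$, and their total length is

$$\lesssim\sum_i2^{-i}\min(4^i,\bar k_n)\lesssim\bar k_n^{1/2}.$$

Every point of $B_K(\pi)$ is within $O(h)$ of such a segment. Thus $|B_K(\pi)|\lesssim h\bar k_n^{1/2}=o(\epsilon)$ for every possible partition, since $\delta<1/4$. ∎
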